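# A Short Convergence Proof for Online Load Balancing of Strongly Monotone Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ players share $K$ resources and run stochastic gradient play, while a manager who sees only the total loads adjusts the resource prices. Bistritz & Bambos (2021) proved that in a strongly monotone game, with suitable step sizes, play converges in $L^2$ to a Nash equilibrium that respects given target loads. We give a short proof that uses no convergence rate, no Robbins–Siegmund theorem and no limiting ODE. After one martingale is shown to converge, the argument is deterministic and applies one elementary lemma twice. As in the original result, the action sets are convex and compact and contain zero, the targets are positive, and the gradient estimates have bounded second moments and vanishing bias. The step sizes $\eta_t$ of the players and $\varepsilon_t$ of the manager need only satisfy $\sum\varepsilon_t=\infty$, $\sum\eta_t^2<\infty$ and $\varepsilon_t/\eta_t\to0$. These conditions are weaker than the original ones, and they give convergence both with probability 1 and in $L^2$.

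## 1. Introduction

When many users draw on the same resources, the Nash equilibrium (NE) can overload some of them. A manager can respond without knowing the game, by raising the price of each overloaded resource and lowering the other prices. The difficulty in analyzing this rule is that the players are still learning, so the loads that the manager measures differ from the equilibrium loads by a tracking error.

The existing analyses make the total effect of this error finite. This calls for quantitative estimates, and for step size conditions that make the estimates summable. We show that for load balancing it suffices that the error tends to zero. The proof has three steps.

1. **The players track the NE, however large the prices are.** The NE is a fixed point of the noiseless gradient step. When we compare this step with the actual one, the prices cancel.
2. **Therefore the prices are bounded.** A sufficiently expensive resource carries at most half of its target load at the NE. Once the tracking error is small, its price cannot rise.
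3. **Therefore the prices approach the target set.** On a compact set that avoids the target prices, the drift toward them is bounded away from zero, so it eventually exceeds any vanishing error.

Beyond elementary analysis, we use only Brouwer's fixed point theorem and the almost sure convergence of $L^2$-bounded martingales.

### 1.1. Related Work

The model, the algorithm and the convergence theorem are due to Bistritz & Bambos (2021). They obtain target prices from a variational inequality (VI) on an unbounded primal-dual domain, and continuity of the NE from a VI error bound. They then control the growth of the prices, prove a mean square tracking rate of $O(\varepsilon_t/\eta_t)$ by induction, and conclude with the theorem of Robbins & Siegmund (1971) and a compactness argument. Of these steps we keep only the compactness argument.

We also reuse, with full proofs, three of their observations about equilibria. Inequality (8) below and the uniqueness of the target NE are their Lemma 4. The strict inequality (9) is essentially in the proof of their Theorem 1. Comparison with the zero action appears in the proof of their Lemma 2, for one large price vector. We apply it to each resource separately, so that it gives stability as well as existence.

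The closest later results are those of Chandak, Bistritz & Bambos (2024), for linear equality constraints, and Chandak (2025), for non-expansive slow iterations. Both prove almost sure convergence and rates, with unbiased noise, an unprojected slow variable, and polynomial step sizes with $\varepsilon_t^2=O(\eta_t^3)$. Both begin by bounding the iterates through second moment recursions. Chandak (2025) does so with two coupled recursions and the Robbins–Siegmund theorem, and then invokes the ODE method. We prove tracking first, after which boundedness takes three lines. We obtain no rates and do not treat their more general settings.

Viewing the slow update as a vanishing perturbation of the equilibrium dynamics is the idea of Borkar (1997), who assumes bounded iterates. Our Lemma 3 is a variant of the lemma that Derman & Sacks (1959) used to simplify the proof of Dvoretzky's theorem. The fixed point comparison is standard for projection methods (Facchinei & Pang, 2003), and tracking in time-varying strongly monotone games is studied by Duvocelle et al. (2023). Bounding multiplier iterates by means of a strictly feasible point is familiar from dual subgradient methods (Nedić & Ozdaglar, 2009). Our contribution is to combine these ideas in an order that makes the quantitative analysis unnecessary.

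## 2. Problem Formulation

Player $n\in\{1,\dots,N\}$ chooses $x_n\in\mathcal X_n$, where $\mathcal X_n\subset\mathbb R_+^K$ is convex and compact and contains $0$. Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$. The vector of total loads is $Sx=\sum_n x_n$, so $S^\top\alpha=(\alpha,\dots,\alpha)$ and $\|S\|=\sqrt N$. Given prices $\alpha\in\mathbb R_+^K$, the utility of player $n$ is $r_n(x)-\langle\alpha,x_n\rangle$.

**Assumption 1.** The map $F(x)=(\nabla_{x_1}r_1(x),\dots,\nabla_{x_N}r_N(x))$ is continuous on $\mathcal X$, and for some $\lambda>0$,

$$\langle x-x',F(x)-F(x')\rangle\le-\lambda\|x-x'\|^2\qquad\text{for all }x,x'\in\mathcal X.\tag{1}$$

Let $\Pi_{\mathcal Z}$ be the Euclidean projection onto a nonempty closed convex set $\mathcal Z$. It is non-expansive, and for $z\in\mathcal Z$, a vector field $G$ and any $\eta>0$,

$$z=\Pi_{\mathcal Z}(z+\eta G(z))\iff\langle z'-z,G(z)\rangle\le0\ \text{ for all }z'\in\mathcal Z.\tag{2}$$

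If $\mathcal Z$ is compact and $G$ is continuous, then Brouwer's theorem gives such a point $z$.

By (1), each utility is concave in the player's own action. Hence $y\in\mathcal X$ is a NE for the prices $\alpha$ if and only if

$$\langle x-y,F(y)-S^\top\alpha\rangle\le0\qquad\text{for all }x\in\mathcal X.\tag{3}$$

A NE therefore exists. It is unique (Lemma 1), and we denote it by $x^*(\alpha)$.

The manager has target loads $l^*_1,\dots,l^*_K>0$. Define the excess load at equilibrium and the set of target prices by

$$h(\alpha)=Sx^*(\alpha)-l^*,\qquad \mathcal A^*=\{\alpha\in\mathbb R_+^K : h(\alpha)\le0,\ \langle\alpha,h(\alpha)\rangle=0\}.\tag{4}$$

Thus $\alpha\in\mathcal A^*$ means that at the NE, every resource either meets its target exactly, or is below its target and has price zero.

## 3. Load Balancing Algorithm

Starting from $x_0\in\mathcal X$ and $\alpha_0\in\mathbb R_+^K$, the players and the manager update

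$$x_{t+1}=\Pi_{\mathcal X}\big(x_t+\eta_t(g_t-S^\top\alpha_t)\big),\tag{5}$$

$$\alpha_{t+1}=\big[\alpha_t+\varepsilon_t(Sx_{t+1}-l^*)\big]^+.\tag{6}$$

Here $\eta_t,\varepsilon_t>0$ are deterministic, $[\cdot]^+$ is the projection onto $\mathbb R_+^K$, and $g_t$ estimates $F(x_t)$.

**Assumption 2.** The process $(x_t,\alpha_t)$ is adapted to a filtration $\{\mathcal F_t\}$, and

$$\|\mathbb E\{g_t\mid\mathcal F_t\}-F(x_t)\|\le\delta_t\ \text{ with probability 1},\qquad\sup_t\mathbb E\|g_t\|^2<\infty.\tag{7}$$

**Theorem 1.** *In the setting of Section 2, let Assumptions 1 and 2 hold, and suppose that*

1. $\sum_t\varepsilon_t=\infty$,
2. $\sum_t\eta_t^2<\infty$,
3. $\varepsilon_t/\eta_t\to0$ *and* $\delta_t\to0$.

*Then $\mathcal A^*$ is nonempty and compact, and all prices in $\mathcal A^*$ induce the same NE $x^*$. With probability 1,*

$$\min_{\alpha^*\in\mathcal A^*}\|\alpha_t-\alpha^*\|\to0\qquad\text{and}\qquad x_t\to x^*.$$

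*Moreover, $\mathbb E\|x_t-x^*\|^2\to0$.*

### 3.1. Comparison with the Original Conditions

This subsection checks that Theorem 1 contains Theorem 1 of Bistritz & Bambos (2021). It is not used in the proof. Put $s_t=\sum_{\tau<t}\varepsilon_\tau$ and $\rho_t=\varepsilon_t/\eta_t$. We take their hypotheses in the form invoked in Sections 13 and 14 of their supplementary material. They include:

- (B1) $\sum\varepsilon_t=\infty$, $\sum\varepsilon_t^2<\infty$, and $\eta_t$ is non-increasing.
- (B2) $\max\{\eta_t^2,\eta_t\delta_t\}=O(\varepsilon_t)$.
- (B3) $\eta_ts_t/\sqrt{\varepsilon_t}\to0$ and $\sum\varepsilon_t\sqrt{\rho_t}<\infty$.
- (B4) $\varepsilon_t-\varepsilon_{t+1}\le\lambda\eta_t\varepsilon_t$ for large $t$.

Condition 1 is part of (B1). Condition 2 holds since (B1) and (B3) give $\eta_t^2\le\varepsilon_t/s_t^2\le2(1/s_t-1/s_{t+1})$ for large $t$.

The limit $\rho_t\to0$ is noted at the end of their proof. To verify it, observe that (B1) and (B4) give $\rho_t-\rho_{t+1}\le\lambda\varepsilon_t$ for large $t$. By convexity, $\rho_t^{3/2}-\rho_{t+1}^{3/2}\le\frac32\lambda\varepsilon_t\sqrt{\rho_t}$. Since (B1) and (B3) force $\liminf\rho_t=0$, summing yields $\rho_t^{3/2}\le\frac32\lambda\sum_{\tau\ge t}\varepsilon_\tau\sqrt{\rho_\tau}\to0$. Finally, (B2) gives $\delta_t=O(\rho_t)$, so condition 3 holds.

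For $\eta_t=(t+1)^{-p}$ and $\varepsilon_t=(t+1)^{-q}$, Theorem 1 allows all $\frac12<p<q\le1$, whereas (B3) requires $3q-p>2$.

## 4. Convergence Analysis

We state four lemmas here and prove them in Sections 6–9. Section 10 proves Theorem 1. The first lemma describes how the NE responds to the prices.

**Lemma 1.** *Under Assumption 1, the NE $x^*(\alpha)$ is unique and is $(\sqrt N/\lambda)$-Lipschitz in $\alpha$. For all $\alpha,\beta\in\mathbb R_+^K$,*

$$\langle\alpha-\beta,h(\alpha)-h(\beta)\rangle\le-\lambda\|x^*(\alpha)-x^*(\beta)\|^2.\tag{8}$$

*Furthermore, there is $R>0$ such that $h^k(\alpha)\le-l_k^*/2$ whenever $\alpha^k\ge R$.*

The second lemma says that the excess load points toward the target prices.

**Lemma 2.** *Under Assumption 1, $\mathcal A^*$ is nonempty and compact, $x^*(\cdot)$ is constant on it, and*

$$\langle\alpha-\alpha^*,h(\alpha)\rangle<0\qquad\text{for all }\alpha\in\mathbb R_+^K\setminus\mathcal A^*,\ \alpha^*\in\mathcal A^*.\tag{9}$$

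The third lemma concerns real sequences. We apply it once to the players and once to the manager.

**Lemma 3.** *Let $v_t,f_t,\gamma_t\ge0$ satisfy*

$$v_{t+1}\le v_t+\gamma_t(b_t-f_t)+w_t,\tag{10}$$

*where $\gamma_t\to0$, $\sum\gamma_t=\infty$, $b_t\to0$ and $\sum w_t$ converges. Suppose that for every $\theta>0$ there is $c>0$ such that $f_t\ge c$ whenever $v_t\ge\theta$. Then $v_t\to0$.*

The last lemma is the only place where the noise enters. It needs no bound on the prices.

**Lemma 4.** *Under the hypotheses of Theorem 1, $\|x_{t+1}-x^*(\alpha_t)\|\to0$ with probability 1.*

## 5. Conclusions

In a strongly monotone game with positive targets, where every player can choose to use nothing, convergence of the pricing rule does not depend on how fast the tracking error vanishes. Indeed, the argument in Section 10 uses the players' update only through the conclusion of Lemma 4. It therefore applies to any other learning rule on $\mathcal X$ with that property, provided that $\varepsilon_t\to0$ and $\sum\varepsilon_t=\infty$.

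## 6. Proof of Lemma 1

Let $y$ and $z$ be NE for $\alpha$ and $\beta$. Test (3) for each of them at the other, and add. This gives

$$\langle\alpha-\beta,S(y-z)\rangle\le\langle y-z,F(y)-F(z)\rangle\le-\lambda\|y-z\|^2.$$

The case $\alpha=\beta$ gives uniqueness, the general case is (8), and Cauchy–Schwarz gives $\lambda\|y-z\|\le\sqrt N\|\alpha-\beta\|$.

Next let $M>0$ be an upper bound for $\langle x,F(x)\rangle$ on $\mathcal X$. Prices and loads are nonnegative, so (3) at $x=0$ gives

$$\alpha^k(Sy)^k\le\langle\alpha,Sy\rangle\le\langle y,F(y)\rangle\le M.$$

Hence $(Sy)^k\le l_k^*/2$ whenever $\alpha^k\ge R:=2M/\min_jl_j^*$. ∎

## 7. Proof of Lemma 2

By Lemma 1, $h$ is continuous, so (2) has a solution $z$ for $\mathcal Z=[0,R]^K$ and $G=h$. If $h^k(z)>0$ then $z^k=R$, which contradicts Lemma 1. If $h^k(z)<0$ then $z^k=0$. Hence $z\in\mathcal A^*$. The set $\mathcal A^*$ is closed by continuity and lies in $[0,R]^K$ by Lemma 1, so it is compact.

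Now suppose that $\alpha\in\mathbb R_+^K$ and $\alpha^*\in\mathcal A^*$ satisfy $\langle\alpha-\alpha^*,h(\alpha)\rangle\ge0$. By (8) and $\langle\alpha^*,h(\alpha^*)\rangle=0$,

$$0\le\langle\alpha,h(\alpha^*)\rangle-\lambda\|x^*(\alpha)-x^*(\alpha^*)\|^2.$$

Both terms on the right are nonpositive, so both vanish. Thus $x^*(\alpha)=x^*(\alpha^*)$, which gives $h(\alpha)=h(\alpha^*)\le0$ and $\langle\alpha,h(\alpha)\rangle=0$. So $\alpha\in\mathcal A^*$, proving (9).

Every $\alpha\in\mathcal A^*$ satisfies the supposition, since then $\langle\alpha-\alpha^*,h(\alpha)\rangle=-\langle\alpha^*,h(\alpha)\rangle\ge0$. Hence $x^*(\cdot)$ is constant on $\mathcal A^*$. ∎

## 8. Proof of Lemma 3

Fix $\theta>0$ and the corresponding $c$. Choose $T$ such that for all $t\ge s\ge T$,

$$b_s\le c/2,\qquad\gamma_sb_s\le\theta,\qquad\sum_{\tau=s}^{t}w_\tau\le\theta.$$

There is $T'\ge T$ with $v_{T'}<\theta$, since otherwise summing (10) would give $v_t\to-\infty$. For $t>T'$, let $s$ be the last index in $[T',t-1]$ with $v_s<\theta$. The term $\gamma_\tau(b_\tau-f_\tau)$ is at most $\theta$ for $\tau=s$ and is nonpositive for $s<\tau<t$. Summing (10) from $s$ to $t-1$ therefore gives $v_t\le3\theta$. Since $\theta$ was arbitrary, $v_t\to0$. ∎

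## 9. Proof of Lemma 4

Write $y_t=x^*(\alpha_t)$ and $v_t=\|x_t-y_t\|^2$, and let $D$ be the diameter of $\mathcal X$. The loads are bounded, so (6) and Lemma 1 give $\|y_{t+1}-y_t\|\le C\varepsilon_t$ for a constant $C$. By (2) and (3),

$$y_t=\Pi_{\mathcal X}\big(y_t+\eta_t(F(y_t)-S^\top\alpha_t)\big).\tag{11}$$

Hence

$$\begin{aligned}
v_{t+1}&\underset{(a)}{\le}\|x_{t+1}-y_t\|^2+2DC\varepsilon_t\\
&\underset{(b)}{\le}\|x_t-y_t+\eta_t(g_t-F(y_t))\|^2+2DC\varepsilon_t\\
&\underset{(c)}{\le}v_t+\eta_t\Big(2D\delta_t+2DC\frac{\varepsilon_t}{\eta_t}-2\lambda v_t\Big)+w_t,
\end{aligned}\tag{12}$$

where (a) uses $a^2-b^2\le2D|a-b|$ for $a,b\in[0,D]$, and (b) applies non-expansiveness to (5) and (11), whose price terms cancel. Inequality (c) expands the square and uses (1) and (7), with

$$w_t=2\eta_t\big\langle x_t-y_t,\ g_t-\mathbb E\{g_t\mid\mathcal F_t\}\big\rangle+\eta_t^2\|g_t-F(y_t)\|^2.$$

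The first term of $w_t$ is a martingale difference with second moment $O(\eta_t^2)$. The second is nonnegative with mean $O(\eta_t^2)$. (If $g_t$ is not $\mathcal F_{t+1}$-measurable, first condition (12), and so both terms, on $\mathcal F_{t+1}$.) By condition 2, the partial sums of the first terms form an $L^2$-bounded martingale, and the sum of the second terms has finite mean. So $\sum w_t$ converges with probability 1.

Conditions 1–3 give $\eta_t\to0$ and $\sum\eta_t=\infty$. Lemma 3 now applies to (12) on almost every sample path, with $\gamma_t=\eta_t$, $f_t=2\lambda v_t$ and $b_t=2D(\delta_t+C\varepsilon_t/\eta_t)$. Thus $v_t\to0$, and $\|x_{t+1}-y_t\|\le\sqrt{v_{t+1}}+C\varepsilon_t\to0$. ∎

## 10. Proof of Theorem 1

Lemma 2 gives the claims about $\mathcal A^*$ and defines $x^*$. Conditions 2 and 3 give $\varepsilon_t\to0$. Fix a sample path on which the conclusion of Lemma 4 holds. Then (6) reads

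$$\alpha_{t+1}=\big[\alpha_t+\varepsilon_t(h(\alpha_t)+e_t)\big]^+,\qquad e_t=S\big(x_{t+1}-x^*(\alpha_t)\big)\to0.\tag{13}$$

We first bound the prices. For large $t$ and every $k$, we have $e_t^k\le l_k^*/2$, and no price moves by more than $1$ in one step. By Lemma 1, a price $\alpha_t^k\ge R$ then cannot increase, so $\alpha_{t+1}^k\le\max\{\alpha_t^k,R+1\}$. Hence the path $\{\alpha_t\}$ stays in a compact set $\mathcal B\subset\mathbb R_+^K$.

Next let $\alpha_t^*$ be a point of $\mathcal A^*$ nearest to $\alpha_t$, and let $v_t=\|\alpha_t-\alpha_t^*\|^2$. By (13) and non-expansiveness,

$$v_{t+1}\le\|\alpha_t-\alpha_t^*+\varepsilon_t(h(\alpha_t)+e_t)\|^2=v_t+\varepsilon_t(b_t-f_t),$$

where

$$f_t=-2\langle\alpha_t-\alpha_t^*,h(\alpha_t)\rangle,\qquad b_t=2\langle\alpha_t-\alpha_t^*,e_t\rangle+\varepsilon_t\|h(\alpha_t)+e_t\|^2.$$

Prices and loads are bounded, so $b_t\to0$. We have $f_t=0$ if $\alpha_t\in\mathcal A^*$, and $f_t>0$ otherwise, by (9). For $\theta>0$, the continuous function $-2\langle\alpha-\alpha^*,h(\alpha)\rangle$ is positive on the compact set

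$$\{\alpha\in\mathcal B:\operatorname{dist}(\alpha,\mathcal A^*)^2\ge\theta\}\times\mathcal A^*,$$

again by (9). So there is $c>0$ with $f_t\ge c$ whenever $v_t\ge\theta$. Lemma 3, with $\gamma_t=\varepsilon_t$ and $w_t=0$, gives $\|\alpha_t-\alpha_t^*\|\to0$.

Since $x^*(\alpha_t^*)=x^*$, Lemmas 1 and 4 yield

$$\|x_{t+1}-x^*\|\le\|x_{t+1}-x^*(\alpha_t)\|+\frac{\sqrt N}{\lambda}\|\alpha_t-\alpha_t^*\|\to0.$$

Both limits thus hold with probability 1. As $\mathcal X$ is bounded, dominated convergence gives $\mathbb E\|x_t-x^*\|^2\to0$. ∎
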